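# A Converse to Bartlett's Formula and the Undecidability of Fourth Order Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting variance of an integrated periodogram depends on the spectral density $f$ and on the slice $K(\lambda,\mu)=f_4(\lambda,\mu,-\mu)$ of the fourth order cumulant spectral density. We determine which pairs $(f,K)$ occur. Suppose that $f$ is strictly positive and that both functions have absolutely summable Fourier coefficients and the necessary symmetries. Then a stationary process with summable fourth order cumulants and with these characteristics exists if and only if the variance formula is nonnegative for every weight function. The process can be chosen bounded and ergodic. If the formula is strictly positive, there is also a realization whose cumulants of all orders are summable. For the whole function $f_4$, no algorithmic criterion exists: it is undecidable whether finitely supported rational autocovariances and fourth order cumulants are exactly those of a real-valued stationary time series. This remains true for every class of processes that contains the bounded, finitely dependent ones.

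## 1. Introduction

Frequency domain bootstrap methods for a time series $X_1,\ldots,X_n$ work with the periodogram
$$I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-i\lambda t}\Big|^2,\qquad\lambda\in[-\pi,\pi].$$
Their main targets are weighted integrals of $I_n$, such as sample autocovariances, and ratios of these integrals. By a formula going back to Bartlett (1946), the limiting variance of such a statistic has two parts. One is determined by the spectral density. The other involves a two-dimensional slice of the fourth order cumulant spectral density.

The second part has shaped the development of the subject. The multiplicative bootstrap of Franke and Härdle (1992) and Dahlhaus and Janas (1996) omits it. For linear processes with i.i.d. innovations it can be restored by estimating one kurtosis parameter. Meyer, Paparoditis and Kreiss (2018) estimate it from periodograms of subsamples and thereby cover a general class of nonlinear processes. Their approach has been developed further by Meyer and Paparoditis (2023), Yu, Kaiser and Nordman (2023) and Rademacher, Kreiss and Paparoditis (2026).

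These results raise the inverse question: what can the fourth order part be? At second order, Herglotz's theorem says that nonnegativity and symmetry are the only restrictions on a spectral density. For this reason one can generate pseudo time series from a spectral estimate, as in Krampe, Kreiss and Paparoditis (2018). A fourth order counterpart would show whether the variance to be estimated obeys hidden restrictions. It would also show which estimated fourth order structures a pseudo time series can have.

We know of no such counterpart for the polyspectra of Brillinger (1965). Romano and Thombs (1996) and Francq and Zakoïan (2009) calculate the variance for particular nonlinear models. Kuna, Lebowitz and Speer (2011) characterize realizable correlation functions of point processes by positivity on a cone of nonnegative polynomials. For random fields on $\mathbb Z^d$, $d\ge2$, tilings lead to undecidable extension problems for marginal distributions; see Chazottes et al. (2012) and Goldstein et al. (2017). Those finite alphabet problems are decidable for $d=1$.

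This paper answers the inverse question for strictly positive spectral densities and summable cumulants. The answer has two parts.

First, the slice in Bartlett's formula obeys an exact Herglotz-type theorem. Apart from symmetry, its only restriction is that variances are nonnegative, and this includes the degenerate case (Theorem 4.3). In particular, for any fixed, sufficiently smooth and strictly positive spectral density, every positive definite matrix is the limiting covariance matrix of the first $p$ sample autocorrelations of some process in the class of Meyer et al. (2018).

Second, no algorithm decides exact realizability of the whole fourth order spectrum, even for scalar time series whose second and fourth order spectra are trigonometric polynomials (Theorem 4.5). Requiring the process to be ergodic, strongly mixing or finitely dependent does not change this. Order four is the first order at which the problem arises.

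Section 2 introduces the setting and reduces the problem to white noise. Section 3 describes the construction behind the first result. The theorems are stated in Section 4, and Section 5 discusses consequences for the bootstrap. Proofs are collected in the Appendix.

## 2. Spectral Means and Fourth Order Spectra

A *process* is real-valued and strictly stationary, with mean zero and finite fourth moments. It is *white noise* if it is uncorrelated. It is *finitely dependent* if $(X_t)_{t\le0}$ and $(X_t)_{t>m}$ are independent for some $m$.

An *array of order $r$* is a function $\kappa:\mathbb Z^r\to\mathbb R$ which is invariant under permutations and under common shifts of its arguments. For $\nu\ge0$ put
$$\|\kappa\|_\nu=\sum_{t\in\mathbb Z^r:\,t_1=0}\big(1+\max_{i,j}|t_i-t_j|\big)^\nu|\kappa(t)|,\qquad\|\kappa\|=\|\kappa\|_0 .$$
The array is *summable* if $\|\kappa\|<\infty$. The cumulants of a process form such arrays. We write $\gamma$ for the autocovariance function and $\kappa$ for the fourth order cumulants. If both are summable, the process has a spectral density $f$ and a fourth order spectrum
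$$f_4(\lambda_1,\lambda_2,\lambda_3)=(2\pi)^{-3}\sum_{h\in\mathbb Z^3}\kappa(0,h_1,h_2,h_3)e^{-i(h_1\lambda_1+h_2\lambda_2+h_3\lambda_3)}.$$
Its *slice* is
$$K(\lambda,\mu)=f_4(\lambda,\mu,-\mu)=(2\pi)^{-3}\sum_{h,l}c(h,l)e^{-i(h\lambda+l\mu)},$$
where
$$c(h,l)=S\kappa(h,l):=\sum_t\kappa(0,h,t,t+l).$$
We call $c$ the *kernel* of the process. It satisfies $c(h,l)=c(l,h)=c(-h,l)$, and all kernels below have these symmetries.

For an even real function $\varphi$, let $M(\varphi,I_n)=\int_{-\pi}^\pi\varphi I_n\,d\lambda$. If $\varphi$ is a trigonometric polynomial, then $n\operatorname{Var}M(\varphi,I_n)$ converges to
$$\tau^2(\varphi)=4\pi\int\varphi(\lambda)^2f(\lambda)^2d\lambda+2\pi\iint\varphi(\lambda)\varphi(\mu)K(\lambda,\mu)\,d\lambda\,d\mu .\tag{2.1}$$
We use (2.1) to define $\tau^2(\varphi)$ for all even real $\varphi\in L^2$, whether or not $(f,K)$ comes from a process.

Let $\mathcal W_\nu$ denote the functions of one or two frequencies whose Fourier coefficients are absolutely summable against the weight $(1+|h|)^\nu$, respectively $(1+|h|+|l|)^\nu$.

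**Assumption 1.**

(i) $f\in\mathcal W_0$ is even and strictly positive.

(ii) $K\in\mathcal W_0$ is real and $K(\lambda,\mu)=K(\mu,\lambda)=K(-\lambda,\mu)$. $\square$

**Example 2.1.** For a linear process whose i.i.d. innovations have kurtosis $\beta_4$, one has $2\pi K(\lambda,\mu)=(\beta_4-3)f(\lambda)f(\mu)$. For kernels of this form, nonnegativity of (2.1) is equivalent to $\beta_4\ge1$, which is the only restriction on a kurtosis. $\square$

**Remark 2.2.** If $f\in\mathcal W_\nu$ is strictly positive, then all real powers of $f$ belong to $\mathcal W_\nu$. This is the weighted Wiener–Lévy theorem; see Gelfand, Raikov and Shilov (1964). The filter with transfer function $\sqrt{2\pi f}$ and its inverse therefore preserve finiteness of $\|\cdot\|_\nu$ for cumulants of every order. This filter multiplies the slice by $(2\pi)^2f(\lambda)f(\mu)$, and the value of (2.1) at $\varphi$ after filtering equals its value at $2\pi f\varphi$ before filtering.

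It thus suffices to study white noise of variance one. In that case, for $\varphi(\lambda)=\sum_hu(h)e^{ih\lambda}$,
$$\tau^2(\varphi)=\langle u,(2I+c)u\rangle .$$
Here and below, operators act on the even sequences in $\ell^2(\mathbb Z)$. The operator $c$ is compact, with norm at most $|c|_1:=\sum_{h,l}|c(h,l)|$. $\square$

We need some elementary arrays. Let $\delta_x$ be the indicator of the point $x$. For $t\in\mathbb Z^4$ and $h,l\in\mathbb Z$, put
$$[t]=\sum_{\pi\in S_4}\sum_{s\in\mathbb Z}\delta_{(t_{\pi1}+s,\ldots,t_{\pi4}+s)},\qquad E_{h,l}=\sum_{\epsilon,\epsilon'=\pm1}\big(\delta_{(\epsilon h,\epsilon'l)}+\delta_{(\epsilon l,\epsilon'h)}\big).$$
Then $\|[t]\|=24$. Every array of order four and every kernel can be written as
$$\kappa=\tfrac1{24}\sum_{t:\,t_1=0}\kappa(t)[t],\qquad c=\tfrac18\sum_{h,l}c(h,l)E_{h,l}.$$
Moreover,
$$S[t]=E_{t_2-t_1,\,t_4-t_3}+E_{t_3-t_1,\,t_4-t_2}+E_{t_4-t_1,\,t_3-t_2}.\tag{2.2}$$

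Thus one cumulant affects three entries of the kernel. To isolate one entry, define for integers $x,y,z$ of equal parity
$$t(x,y,z)=\Big(0,\frac{x+y}2,\frac{x+z}2,\frac{y+z}2\Big).$$
Let $x_1=h+l$ and $x_2=h-l$, and let $x_3,x_4,x_5$ be any integers of the same parity as these. Set
$$\Gamma_{h,l}=\sum_{1\le i<j<k\le5}a_{ijk}\,[t(x_i,x_j,x_k)],\tag{2.3}$$
where $a_{ijk}=-1/6$ if exactly one of $i,j,k$ lies in $\{1,2\}$, and $a_{ijk}=1/3$ otherwise.

By (2.2), each triple contributes $E_{(x_i+x_j)/2,(x_i-x_j)/2}$ for each pair $\{i,j\}$ that it contains. The pair $\{1,2\}$ receives total weight $3\cdot\frac13$, and every other pair receives $\frac13-\frac16-\frac16$. Hence
$$S\Gamma_{h,l}=E_{h,l},\qquad\|\Gamma_{h,l}\|\le24\cdot\tfrac73=56.\tag{2.4}$$
These weights are the edge gadget known from fractional triangle decompositions; see Barber et al. (2017).

## 3. The Construction

Let $\mathcal B$ be the class of white noises of variance one, with all third moments equal to zero, which have the form
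$$X_t=\Phi(\xi_{t-R},\ldots,\xi_{t+R}).$$
Here the $\xi_t$ are i.i.d. with finitely many values, and $\Phi$ takes values in $\{0,\pm\sqrt3\}$. Members of $\mathcal B$ have finitely supported kernels. The i.i.d. sequence with $P(X_t=\pm\sqrt3)=1/6$ belongs to $\mathcal B$ and has $\kappa=0$.

Take $X\in\mathcal B$ with $2I+c\ge\eta I$ for some $\eta>0$, together with lags $h,l$ and a real number $\rho$. Choose a large integer $B$ and then a large integer $m$, and put
$$N=mB,\qquad L=30N,\qquad q=4(2R+1),\qquad\theta=L^{-1}(1-1/L)^{2L-2}.$$

**Changing one entry of the kernel**

1. Let $e_h=(\delta_h+\delta_{-h})/2$ and $u=(2I+c)^{-1}e_h$. The sequence $u$ is finitely supported, because $2u=e_h-cu$. Put
$$\zeta=\sum_{s=1}^B\sum_iu(i)\big(X_sX_{s+i}-\delta_0(i)\big),$$
and define $\zeta'$ in the same way from $l$. For $j=1,\ldots,m$, let $\zeta_j$ be $\zeta$ shifted in time by $2jB$, and let $\zeta_j'$ be $\zeta'$ shifted by $4N+2jB$. Put
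$$\alpha(a,b)=\sum_jE(\zeta_jX_aX_b),\qquad\alpha'(a,b)=\sum_jE(\zeta'_jX_aX_b).$$

2. With $\omega^2=\eta/(2N)$, let
$$T=\omega^{-1}\operatorname{Im}\prod_{j=1}^m(1+i\omega\zeta_j),\qquad T'=\omega^{-1}\operatorname{Im}\prod_{j=1}^m(1+i\omega\zeta'_j),\qquad P_1=\frac{4\rho}{\theta N^2}\,TT'.$$

3. Let
$$r(i,j)=\frac{2\rho}{N^2}\sum_{a,b}\alpha(a,b)\alpha'(a+i,b+j).$$
Let $\bar\Gamma_{i,j}$ be the average of $\Gamma_{i,j}$ over the $N^3$ choices of $x_3\in(16N,18N]$, $x_4\in(20N,22N]$ and $x_5\in(24N,26N]$ of the required parity. Collecting the coefficients of the tuples in (2.3), write
$$-\sum_{i,j}r(i,j)\bar\Gamma_{i,j}=\sum_tw(t)[t],$$
and put
$$P_2=\frac1{\theta N}\sum_tw(t)\sum_{s=N+1}^{2N}X_{t_1+s}X_{t_2+s}X_{t_3+s}X_{t_4+s}.$$

4. Choose a probability density $g$ with respect to the law of $(\xi_1,\ldots,\xi_L)$ such that
$$E(gp)=E\big((1+P_1+P_2)p\big)\tag{3.1}$$
for every function $p$ of at most $q$ of these coordinates.

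5. Select sites of $\mathbb Z$ independently with probability $1/L$. Mark a selected site if no other selected site lies at distance less than $L$. For each marked site $s$, replace $(\xi_{s+1},\ldots,\xi_{s+L})$ by an independent vector with density $g$. Apply $\Phi$ to the resulting sequence and call the output $X'$. $\square$

**Remark 3.1.** The term $P_1$ correlates the sample autocovariances of two distant stretches of the series. By (2.2), it also creates unwanted entries $r(i,j)$ at large lags. These sum to $2\rho$, however large $N$ is, so they must be cancelled. The term $P_2$ cancels them, although its own $L^2$ norm tends to zero. $\square$

**Remark 3.2.** The products in step 2 are those used in martingale limit theory by McLeish (1974). They make the admissible size of $\rho$ depend on $\eta$ alone. This matters because the range $R$ grows at each repetition of the procedure. Step 4 uses a duality argument familiar from work on $k$-wise independence; see O'Donnell and Zhao (2018). $\square$

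## 4. Realizability

The first lemma describes the effect of the construction. The second realizes an arbitrary summable array when the variance is allowed to be large enough.

**Lemma 4.1.** *Let $|\rho|\le10^{-5}\eta$. If $B$ and then $m$ are large enough, the density in step 4 exists and $X'\in\mathcal B$. The kernel and the fourth order cumulants of $X'$ satisfy*
$$c'=c+\rho E_{h,l},\qquad\|\kappa'-\kappa\|\le544|\rho|.$$
*The densities can be chosen so that $X'$ converges in law to $X$ as $m\to\infty$.*

**Lemma 4.2.** *Let $\kappa$ be an array of order four with $\|\kappa\|_\nu<\infty$, and let $v\ge5\|\kappa\|^{1/2}$. There is a white noise with variance $v$ and fourth order cumulants $\kappa$, whose cumulants of every order have finite norm $\|\cdot\|_\nu$.*

Our first main result is the converse to Bartlett's formula.

**Theorem 4.3.** *Let $(f,K)$ satisfy Assumption 1.*

*(i) A process with spectral density $f$, summable fourth order cumulants and slice $K$ exists if and only if*
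$$\tau^2(\varphi)\ge0\quad\text{for all even real }\varphi\in L^2 .$$
*It can then be chosen bounded and ergodic, as a linear filter of a white noise with three values.*

*(ii) Suppose that $\tau^2(\varphi)>0$ for all nonzero such $\varphi$, and that $f,K\in\mathcal W_\nu$ for some $\nu\ge0$. Then there is a process with spectral density $f$ and slice $K$ which has all moments, and whose cumulants of every order have finite norm $\|\cdot\|_\nu$.*

*(iii) If, in addition, $K(\lambda,\mu)/(f(\lambda)f(\mu))$ is a trigonometric polynomial, the process in (ii) can be chosen as a linear filter of a member of $\mathcal B$.*

We next prescribe entire higher order spectra. Given $\gamma$ and $\kappa$, define a linear functional $\Lambda$ on the polynomials of degree at most four in variables $(x_t)_{t\in\mathbb Z}$. It vanishes on monomials of odd degree, $\Lambda(1)=1$, $\Lambda(x_sx_t)=\gamma(s-t)$, and
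$$\Lambda(x_{t_1}x_{t_2}x_{t_3}x_{t_4})=\kappa(t)+\sum\gamma(t_i-t_j)\gamma(t_k-t_l),$$
where the sum runs over the three pairings of $\{1,2,3,4\}$.

**Proposition 4.4.** *Let $f$ satisfy Assumption 1(i).*

*(i) Every summable array of order three is the third order cumulant array of a process with spectral density $f$ and summable cumulants of all orders.*

*(ii) Let $\kappa$ be a summable array of order four. Then $\Lambda$ is nonnegative on nonnegative polynomials if and only if, for every $s\in(0,1)$, there is a process with spectral density $f$, fourth order cumulants $s\kappa$ and summable cumulants of all orders.*

Part (i) is a simple shot noise construction. Part (ii) is a criterion of the kind studied by Kuna et al. (2011), here with weak dependence of the realization. It involves infinitely many conditions and leaves the case $s=1$ open. The second main result shows that no algorithm settles that case.

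Call $(\gamma,\kappa)$ a *finite specification* if both arrays are rational, both vanish at all but finitely many lags, and $f$ is strictly positive.

**Theorem 4.5.** *Let $\mathcal Y$ be the set of finite specifications realized by a bounded, finitely dependent process. Let $\mathcal N$ be the set of those realized by no process at all. No decidable set contains $\mathcal Y$ and is disjoint from $\mathcal N$.*

*Consequently, if a class of processes contains all bounded, finitely dependent processes, then no algorithm decides whether a given finite specification is realized in that class.*

The theorem applies, for example, to all processes, to the strongly mixing processes, and to the class in Assumption 1 of Meyer et al. (2018). For the last class, note that every member of $\mathcal Y$ is realized in it.

**Remark 4.6.** The proof simulates Turing machines by piecewise affine dynamics, following Blondel et al. (2001). The main difficulty is that all moments up to order four must be written down without knowing the computation, and that the cumulants must vanish at large lags. We therefore hide the computation from any four observations by inserting random group elements, as in Kilian (1988). Broadbent and Grilo (2022) use a similar principle of local simulation to prove hardness of a quantum marginal problem. $\square$

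## 5. Consequences for the Bootstrap

**Corollary 5.1.** *Let $f\in\mathcal W_1$ be even and strictly positive. Let $\varphi_1,\ldots,\varphi_p$ be even real functions of bounded variation which are linearly independent in $L^2$. For every positive definite $p\times p$ matrix $V$ there is a bounded process with spectral density $f$, satisfying Assumption 1 of Meyer et al. (2018), such that*
$$\sqrt n\big(M(\varphi_j,I_n)-M(\varphi_j,f)\big)_{j\le p}\xrightarrow{d}\mathcal N(0,V).$$
*The same assertion holds for the sample autocorrelations at lags $1,\ldots,p$.*

The multiplicative periodogram bootstrap estimates only the first term of (2.1); see Proposition 4.3 of Meyer et al. (2018). In the setting of the corollary, the limiting coverage of its two-sided intervals can therefore be any number in $(0,1)$, with the spectral density, the statistic and the nominal level held fixed.

For methods that generate pseudo time series, Theorems 4.3 and 4.5 separate two tasks. Any estimate of $(f,K)$ which satisfies Assumption 1 and gives nonnegative variances is matched exactly by a stationary process. For general finitely supported estimates of $(\gamma,\kappa)$, no algorithm can tell whether an exact match exists.

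These are results about existence. The ranges of dependence in Section 3 are very large, and we do not propose the construction as a practical simulation method. In the degenerate case of Theorem 4.3(i), we assert the limiting variances but not a central limit theorem.

## Appendix

We use the following known results.

**(F1)** Let $\xi_1,\xi_2,\ldots$ be i.i.d. with finitely many values, and fix $q$. There is a constant $C$, independent of $L$, such that $(Ep^2)^{1/2}\le C\,E|p|$ whenever $p$ is a sum of functions each depending on at most $q$ of $\xi_1,\ldots,\xi_L$ (O'Donnell, 2014, Chapter 10).

**(F2)** There is a stationary 1-dependent sequence with values in $\{1,2,3,4\}$ in which neighbours always differ. Its cylinder probabilities are rational and are given by an explicit recursion (Holroyd and Liggett, 2016).

**(F3)** There is an algorithm which converts a Turing machine $\mathsf M$ into a Turing machine $H(\mathsf M)$ with the following property: $\mathsf M$ halts on empty input if and only if $H(\mathsf M)$ halts from every configuration, with arbitrary state and arbitrary infinite tape (Hooper, 1966).

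**(F4)** No decidable set contains all machines that accept the empty input and none that reject it. For this fact and for the recursion theorem, see Rogers (1967).

The next lemma is a standard consequence of (F2).

**Lemma A.1.** *For each $D\ge2$ there is a stationary, finitely dependent random subset of $\mathbb Z$ whose consecutive points have distances in $[D,2D-1]$. A range of dependence and all cylinder probabilities, which are rational, can be computed from $D$.*

We call such a set a *$D$-net*.

**Proof.** For each $1\le j<D$, place independent copies of the sequence in (F2) on the cosets of $j\mathbb Z$. Every site receives a vector in $\{1,\ldots,4\}^{D-1}$, and sites at distance less than $D$ receive different vectors. Go through the possible vectors in a fixed order. Select a site with the current vector if no previously selected site lies at distance less than $D$. The result is a maximal $D$-separated set, so its gaps are as stated. Membership of a site depends only on the vectors within distance $D4^{D-1}$. $\square$

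**Proof of Lemma 4.1.** We proceed in five steps.

*(a) Choice of $B$.* Write $\zeta=\sum_{s=1}^BU_s$. Since $X$ is white noise,
$$\sum_a\operatorname{Cov}(U_0,X_aX_{a+j})=\big((2I+c)u\big)(j)=e_h(j).$$
The covariance $\operatorname{Cov}(U_s,X_aX_b)$ vanishes unless both $a$ and $b$ lie within a fixed distance of $s$. Hence $E(\zeta X_aX_{a+j})=e_h(j)$ for $a\in[1,B]$ away from the endpoints, and
$$\sum_{a,b}|E(\zeta X_aX_b)|=B+O(1),\qquad E\zeta^2=B\langle u,e_h\rangle+O(1).$$
Also $\langle u,e_h\rangle\le1/\eta$.

Fix $B>2q$ so large that these two quantities are at most $2B$ and $2B/\eta$. Require further that $\zeta$ depends only on $\xi_t$ with $t\in(-B/4,5B/4)$, and that $E(\zeta X_aX_b)=0$ unless $a$ and $b$ lie in this interval. Impose the same conditions on $\zeta'$. Then
$$\sum_a\alpha(a,a+j)=Ne_h(j),\qquad\sum_{a,b}|\alpha(a,b)|\le2N,\tag{A.1}$$
and likewise for $\alpha'$ and $l$. For $m\ge2$, the $\zeta_j$ and $\alpha$ involve only sites in $[1,3N]$, while the $\zeta'_j$ and $\alpha'$ involve only sites in $(4N,7N]$. From now on, $O(\cdot)$ refers to $m\to\infty$.

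Call each $\zeta_j$ and $\zeta'_j$, and each of their shifts, an *atom of weight two*. Call a single $X_t$ an *atom of weight one*. An atom is orthogonal to every monomial in $X$ whose degree is smaller than its weight; for weight two this uses the vanishing third moments. Say that atoms are *separated* if the intervals of $\xi$-coordinates on which they depend are more than $q$ apart.

Multiply separated atoms by a monomial of degree $d\le4$, and group the factors into the connected components formed by overlapping intervals. Four windows of length $2R+1$ cannot connect two atoms, and distinct components are independent. We obtain the following rule.

> $(*)$ The expectation is zero if the total weight exceeds $d$. If the total weight equals $d$, the expectation is the sum, over all allocations of the $d$ variables to the atoms according to their weights, of the products of the corresponding expectations.

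*(b) The size of $P_2$.* By (A.1), $\sum|r(i,j)|\le8|\rho|$ and $\max|r(i,j)|=O(1/N)$. If $r(i,j)\ne0$, then $x_1=i+j\in(2N,14N)$ and $x_2=i-j=O(1)$. For large $m$, the five ranges of $x_1,\ldots,x_5$ are therefore disjoint. Moreover, each tuple $t$ with $w(t)\neq0$ has entries in $[0,26N]$ which are at least $N/2$ apart.

A tuple $t(x,y,z)$ determines $(x,y,z)$. If this triple contains at least two of $x_3,x_4,x_5$, then $|w(t)|\le N^{-2}\sum|r|$. Otherwise it contains $x_1$ and $x_2$, which determine $(i,j)$, and $|w(t)|\le N^{-1}\max|r|$. Thus $\max|w|=O(N^{-2})$ and $\sum|w|=O(1)$.

By $(*)$, distinct monomials in $P_2$ are orthonormal, and each occurs for at most 24 pairs $(t,s)$. Since $\theta\ge e^{-2}/L\ge1/(240N)$,
$$EP_2^2\le24(\theta N)^{-2}N\sum_tw(t)^2=O(1/N).$$

*(c) Existence of $g$.* We have
$$|T|\le\omega^{-1}\exp\Big(\tfrac12\omega^2\sum_j\zeta_j^2\Big).$$
The $\zeta_j$ are bounded and i.i.d. Hence $\omega^2\sum_j\zeta_j^2$ is bounded uniformly in $m$ and converges in probability to a number at most one. The same holds for the $\zeta_j'$. So $P_1$ is uniformly bounded and, with probability tending to one,
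$$|P_1|\le\frac{960|\rho|}N\cdot\frac3{\omega^2}=\frac{5760|\rho|}\eta<\frac12 .$$
Put $g_0=1+P_1+P_2$ and $g_1=1+P_1\mathbb 1\{|P_1|\le1/2\}$. Then $g_1\ge1/2$ and $g_0-g_1\to0$ in $L^2$.

Consider the functional $p\mapsto E((g_0-g_1)p)$ on the space in (F1). Its norm with respect to $L^1$ tends to zero. By the Hahn–Banach theorem, it is represented by a function $g_2$ with $\max|g_2|\to0$. For large $m$, the function $g=g_1+g_2$ is positive and satisfies (3.1). In particular $Eg=Eg_0=1$.

*(d) The moments of $X'$.* The marked intervals are disjoint, and marked sites have intensity $\theta$. Attach to each site its variable $\xi_t$, its selection indicator and an independent vector with density $g$. Then $X'$ is a function of a finite window of an i.i.d. sequence with finitely many values.

Let $p$ be a monomial of degree at most four, and condition on the marks. The expectation of $p(X')$ is $E(p(X)\prod_sg^{(s)})$, where $g^{(s)}$ is $g$ shifted by $s$ and the product runs over the finitely many relevant marks. Since $p(X)$ involves at most $q$ coordinates, (3.1) allows us to replace the factors $g^{(s)}$ by $g_0^{(s)}$, one at a time.

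Now $T$ equals $\sum_j\zeta_j$ plus multiples of products of at least three distinct $\zeta_j$, and similarly for $T'$. Thus every nonconstant term of $g_0$ is a multiple of a product of separated atoms of total weight at least four. All these atoms lie in $[1,29N]$, so atoms from different marked intervals are separated too.

By $(*)$, the moments of order at most three are unchanged, and therefore $X'\in\mathcal B$. At order four, only $P_2$ and the products $\zeta_i\zeta'_j$ from a single interval contribute. Averaging over the marks gives
$$\kappa'=\kappa+\frac\rho{N^2}\sum_{a,b,a',b'}\alpha(a,b)\alpha'(a',b')\,[(a,b,a',b')]+\sum_tw(t)[t].$$
Here we used that each of the six allocations of four variables to two atoms corresponds to four permutations.

By (2.2) and (A.1), $S$ maps the middle term to $\rho E_{h,l}+\sum r(i,j)E_{i,j}$. By (2.4), it maps the last term to $-\sum r(i,j)E_{i,j}$. The norms of these two terms are at most $96|\rho|$ and $8\cdot56|\rho|$. This proves both displayed assertions of the lemma.

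*(e) Convergence in law.* We have $g-1-P_1\to0$ in $L^2$. An interval of fewer than $N$ coordinates cannot meet the coordinates of both $T$ and $T'$. These variables are independent and centered, so the conditional expectation of $P_1$ given such an interval is zero. A fixed window meets at most two marked intervals once $m$ is large. Its density after step 5 therefore tends to one in $L^1$. $\square$

**Proof of Lemma 4.2.** The case $\kappa=0$ is trivial, so by scaling we may assume $\|\kappa\|=1$. For a finitely supported sequence $y$, let $A(y)=\sum_sy(\cdot-s)^{\otimes4}$. Given $t\in\mathbb Z^4$, put $y_\epsilon=\sum_{i=1}^4\epsilon_i\delta_{t_i}$ with independent random signs $\epsilon_i$. Then
$$\pm[t]=E\big((1\pm\epsilon_1\epsilon_2\epsilon_3\epsilon_4)A(y_\epsilon)\big)-EA(y_\epsilon),$$
$$EA(y_\epsilon)=\tfrac16[(0,0,0,0)]+\tfrac14\sum_{i<j}[(t_i,t_i,t_j,t_j)].$$
It follows that
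$$\kappa=\sum_jw_jA(y_j)-\sum_hb(h)[(0,0,h,h)],$$
where $w_j\ge0$, $\sum_jw_j\le1/24$, $|y_j|_1\le4$, and $b$ is even with $|b|_1\le1/12$. The sums of the $w_j$ and of the $|b(h)|$ remain finite when weighted by $(1+\operatorname{diam}\operatorname{supp}y_j)^\nu$ and $(1+|h|)^\nu$, respectively.

We add four independent processes.

- The first is $\sum_j\sum_sy_j(t-s)Z_{j,s}$, where the $Z_{j,s}$ are independent differences of two Poisson variables of mean $w_j/2$. The even cumulants of $Z_{j,s}$ equal $w_j$, and the odd ones vanish. This process has fourth order cumulants $\sum_jw_jA(y_j)$ and spectral density at most $(2/3)/(2\pi)$.

- The second is $\sigma_tZ_t$, with i.i.d. standard normal $Z_t$ and $\sigma_t^2=2+\sum_j\psi(j)\epsilon_{t-j}$ for independent random signs $\epsilon_t$. Here $\psi$ is the even convolution square root of $2\delta_0-8b$. The binomial series gives $|\psi|_1\le2$, and the Wiener–Lévy theorem gives weighted summability. The joint cumulant generating function at $(z_t)$ is that of $(\sigma_t^2)$ at $(z_t^2/2)$. So this process is white noise of variance 2, with fourth order cumulants
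$$\tfrac18\sum_h(2\delta_0-8b)(h)\,[(0,0,h,h)].$$

- The third is an i.i.d. sequence of signs multiplied by $3^{1/4}$. It has variance $\sqrt3$ and fourth order cumulants $-\frac14[(0,0,0,0)]$.

- The fourth is Gaussian and raises the total spectral density to $v/(2\pi)$. This is possible because $2/3+2+\sqrt3<5$.

The sum has fourth order cumulants $\kappa$. The formulas above show that the cumulants of every order of each summand have finite norm $\|\cdot\|_\nu$. $\square$

**Proof of Theorem 4.3.** Necessity in (i) follows from (2.1) and the density of trigonometric polynomials in $L^2$. By Remark 2.2, the remaining assertions need only be proved for $f=1/(2\pi)$.

We first iterate Lemma 4.1. Let $X\in\mathcal B$ have kernel $c_0$, let $c_1$ be a finitely supported kernel, and suppose that $2I+c_j\ge2\eta I$ for $j=0,1$ and some $\eta>0$. Put $e=c_1-c_0$. Pass $J$ times through the support of $e$, and at $(h,l)$ apply the lemma with $\rho=e(h,l)/(8J)$.

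Every intermediate kernel lies within $|e|_1/J$ of the segment from $c_0$ to $c_1$. For large $J$, all applications are therefore permitted with the same $\eta$. We obtain $X'\in\mathcal B$, as close in law to $X$ as we wish, with
$$S\kappa'=c_1,\qquad\|\kappa'-\kappa\|\le68|c_1-c_0|_1.\tag{A.2}$$

*(iii)* Since $c$ is compact, strict positivity implies $2I+c\ge\eta I$ for some $\eta>0$. Apply (A.2), starting from the i.i.d. member of $\mathcal B$.

*(i)* Let $2I+c\ge0$. Then $2I+(1-\varepsilon)c\ge2\varepsilon I$ for $0<\varepsilon<1$. By truncating such kernels we find finitely supported $c_j$ with $|c_j-c|_1\le2^{-j}$ and with $2I+c_j$ bounded below by a positive multiple of $I$. Repeated use of (A.2) gives processes $X^{(j)}\in\mathcal B$ with kernels $c_j$, whose fourth order cumulants converge in $\|\cdot\|$ to some $\kappa$.

The ergodic laws on $\{0,\pm\sqrt3\}^{\mathbb Z}$ form a $G_\delta$ subset of the compact metrizable set of stationary laws. Their weak topology is therefore induced by a complete metric. Each $X^{(j)}$ is ergodic, and we may choose $X^{(j+1)}$ within distance $2^{-j}$ of $X^{(j)}$ in this metric. The limit is ergodic, and all moments converge. It is thus a white noise of variance one with cumulants $\kappa$, and $S\kappa=\lim c_j=c$.

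*(ii)* Choose $v\in(0,1)$ so small that $2(1-v)^2I+c$ is bounded below by a positive multiple of $I$. Write $c=c_0+c_1$, where $c_0$ is the restriction of $c$ to a large square. By (iii), there is $X^{(0)}\in\mathcal B$ with kernel $c_0/(1-v)^2$. Put
$$\kappa_1=\tfrac18\sum_{h,l}c_1(h,l)\Gamma_{h,l},$$
using $x_3=x_4=x_5\in\{0,1\}$ in (2.3). Then $S\kappa_1=c_1$, $\|\kappa_1\|\le7|c_1|_1$ and $\|\kappa_1\|_\nu<\infty$. If the square is large enough, Lemma 4.2 provides an independent white noise $X^{(1)}$ with variance $v$ and cumulants $\kappa_1$. The process $\sqrt{1-v}\,X^{(0)}+X^{(1)}$ has the required properties. $\square$

**Proof of Proposition 4.4.** *(i)* Polarization writes the array as $\sum_jw_j\sum_sy_j(\cdot-s)^{\otimes3}$, with $\sum|w_j|<\infty$ and $|y_j|_1\le3$. Replacing $y_j$ by $-y_j$ where necessary, we may assume $w_j\ge0$. Let the $Z_{j,s}$ be independent centered Poisson variables of intensity $w_j/a^3$. The process $a\sum_{j,s}y_j(t-s)Z_{j,s}$ has the prescribed third order cumulants, summable cumulants of all orders, and spectral density $O(1/a)$. Take $a$ large and add an independent Gaussian process to obtain $f$.

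*(ii)* Suppose the processes exist. For $p\ge0$, let $s\to1$ in $E(p(X)+p(-X))/2\ge0$ to obtain $\Lambda(p)\ge0$.

For the converse, note that positivity of $\Lambda$ is preserved by finite filters, and hence by summable filters. We may therefore assume $\gamma=\delta_0$. Let $\Lambda_0$ be expectation under i.i.d. standard normal variables. On polynomials in $2D$ consecutive variables, $(1-1/D)\Lambda+\Lambda_0/D$ is strictly positive on every nonzero nonnegative polynomial. It thus lies in the interior of the closed convex cone generated by point evaluations, and so is a finite positive combination of them. This gives a bounded random vector with identity covariance and fourth order cumulants $(1-1/D)\kappa$.

Fill the gaps of a $D$-net with initial segments of independent copies of this vector. The result is a bounded, finitely dependent white noise, with cumulants
$$\kappa_D(t)=(1-1/D)\,\kappa(t)\,P(t_1,\ldots,t_4\text{ lie in one segment}).$$
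By dominated convergence, $\|\kappa_D-\kappa\|\to0$. Multiply the process by $s^{1/4}$. For large $D$, add an independent white noise from Lemma 4.2 with variance $1-\sqrt s$ and cumulants $s(\kappa-\kappa_D)$. $\square$

**Proof of Theorem 4.5.** From a Turing machine $\mathsf M$ we compute a finite specification which lies in $\mathcal Y$ if $\mathsf M$ accepts the empty input, and in $\mathcal N$ if $\mathsf M$ rejects it. The theorem then follows from (F4).

Steps 1 to 3 compute successive systems of constraints on consecutive terms of a sequence. Each system has the following two properties.

- **(Y)** If $\mathsf M$ accepts, some bounded, stationary, finitely dependent random sequence satisfies the constraints.
- **(N)** If $\mathsf M$ rejects, no sequence indexed by $k\ge0$ satisfies them.

*Step 1: linear constraints.* By the recursion theorem, we can construct a machine $\mathsf M'$ which acts as follows at stages $k=1,2,\ldots$. It checks whether $H=H(\mathsf M')$ has a configuration from which it makes $k$ steps; this is a finite check. If there is none, $\mathsf M'$ loops forever. If there is one and $\mathsf M$ halts within $k$ steps, $\mathsf M'$ halts. Otherwise it proceeds to the next stage.

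The looping alternative never occurs, because (F3) would then give $H$ an infinite run. Thus, if $\mathsf M$ halts after $k$ steps, $H$ has a run of $k$ steps but no infinite run.

Consider pairs consisting of a configuration of $\mathsf M$ and a configuration of $H$. Allow two kinds of move:

- both machines make one step;
- if $\mathsf M$ is in its accepting state, it returns to its initial configuration, and $H$ moves to an arbitrary configuration.

Using one extra bit, also allow at most one idle step before each move.

Suppose that $\mathsf M$ rejects. An infinite chain must contain a return, because $H$ has no infinite run. After a return, $\mathsf M$ can only run towards rejection, where the chain stops. So there is no infinite chain.

Suppose that $\mathsf M$ accepts. Then there is a closed chain of some length $D\ge2$. Idle steps give closed chains with the same starting point and with every length in $[D,2D-1]$. Inserting these in the gaps of a $D$-net yields a stationary, finitely dependent chain with finitely many values.

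To encode tapes, write the alphabet as $\{0,\ldots,b-1\}$, with $0$ blank, and regard each half of a tape as a stack. Associate a stack with every number in $[0,1]$ as follows. The number $(2\sigma+x)/(2b)$, with $x\in[0,1]$, represents $\sigma$ followed by the stack of $x$. Numbers not of this form represent the blank stack. This is well defined because the $b$ intervals involved are disjoint.

Pushing and popping are now rational affine relations. Every chain of real points represents a chain of configurations. Conversely, every chain of configurations lifts through $x=\sum_{i\ge1}2\sigma_i(2b)^{-i}$. If the finitely many states are encoded by rational numbers, the allowed pairs $(x,x')$ form a finite union of rational polytopes.

Let $v_{ij}$ be the vertices of the $i$th polytope. Membership in the union is expressed by
$$(x,x')=\sum_{i,j}w_{ij}v_{ij},\qquad\sum_jw_{ij}=b_i,\qquad\sum_ib_i=1,$$
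with $w_{ij}\in[0,1]$ and $b_i\in\{0,1\}$. Rescale the variables and clear denominators. We obtain a system satisfying (Y) and (N) in variables $z_k^j$, each restricted either to $[-2,2]$ or to $\{\pm1\}$, with finitely many integer equations of the form
$$\sum_ja_jz_k^j+\sum_ja'_jz_{k+1}^j=a_0.\tag{A.3}$$
The sequence in (Y) still has finitely many values.

*Step 2: group equations.* Let $G$ be the group of unit quaternions. Choose $\beta=e^{i\vartheta}\in G$ with rational coordinates and $0<\vartheta<\pi/4$, such that
$$\vartheta\Big(|a_0|+2\sum_j|a_j|+2\sum_j|a'_j|\Big)<2\pi$$
for every equation (A.3).

The elements commuting with $\beta$ are those of the form $e^{i\phi}$. Conjugacy classes in $G$ are determined by the real part. The real part of a product of two conjugates of $\beta$ ranges exactly over $[\cos2\vartheta,1]$. Hence an element commuting with $\beta$ is a conjugate of $\beta$ if and only if it equals $e^{i\vartheta z}$ with $z=\pm1$. It is a product of two conjugates of $\beta$ if and only if it equals $e^{i\vartheta z}$ with $|z|\le2$.

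Replace each $z_k^j$ by $e^{i\vartheta z_k^j}$, and add the conjugating elements as unknowns. By the choice of $\vartheta$, each equation (A.3) is equivalent to its multiplicative version. We obtain unknowns $x_k^j\in G$ and a finite list of words in $\beta$, $x_k^j$, $x_{k+1}^j$ and their inverses, each required to equal $1$. This system satisfies (Y) and (N).

*Step 3: hiding the solution.* We build a graph whose oriented edges carry labels in $G$, with the convention that reversing an edge inverts its label. Start with a vertex $o$ and a loop at $o$ labelled $\beta$. For each unknown $x_k^j$, add a cycle of nine edges through $o$, called a *petal*. Its middle edge has label $x_k^j$, and its other edges have label $1$.

Each word at time $k$ describes a closed walk from $o$, with successive labels $\ell_1,\ldots,\ell_J$. Denote its vertices by $(i,0)$, $i\in\mathbb Z/J\mathbb Z$. Attach a *disc* with new vertices $(i,s)$, $1\le s\le4$, a new apex, and the following edges:

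- from $(i-1,s)$ to $(i,s)$, with label $\ell_i$;
- from $(i,s-1)$ to $(i,s)$, with label $1$;
- a *spoke* from the apex to $(i,4)$, with label $\pi_i=\ell_1\cdots\ell_i$.

For a solution of Step 2 we have $\pi_J=1=\pi_0$, so the labels are consistent.

The new unknowns are quaternions $Y_e$, one for each edge, with quaternion conjugation for reversed edges. We require that $|Y_e|^2=1$ and that the loop has value $\beta$. For each elementary square of a disc, the products along its two paths from $(i-1,s-1)$ to $(i,s)$ must agree. For each triangle at an apex, the product along its two-edge path from the apex to $(i,4)$ must equal the value of the spoke. All these equations have degree at most two in the real coordinates.

In any solution, the product around level 4 of a disc is $1$, and the products around consecutive levels are conjugate. The products around the petals therefore solve the system of Step 2. This gives (N).

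Conversely, take a solution of Step 2. Let $h_o=1$, and let the $h_v$, $v\ne o$, be independent and uniform on $G$. For an edge $e$ from $u$ to $v$ with label $\ell_e$, put
$$Y_e=h_u^{-1}\ell_eh_v .$$
These variables satisfy the new equations.

**Claim.** *The joint law of any four or fewer of the $Y_e$ does not depend on the solution of Step 2. Its moments are rational and can be computed from the graph and $\beta$.*

To prove the claim, split the chosen edges into components, joining two edges if they share a vertex other than $o$. Distinct components are independent. There are three cases.

(a) *The component contains a spoke.* With at most four edges it cannot reach level $0$. Substituting $h'_{(i,s)}=\pi_ih_{(i,s)}$ turns all its labels into $1$ and preserves the law of the vertex variables.

(b) *It contains no spoke, but contains an edge labelled by an unknown $x$ or by $x^{-1}$.* Project $(i,s)$ to $(i,0)$. The projected vertices lie within distance three of the middle edge of one petal, and so avoid $o$. Substitute $h'_v=xh_v$ for the vertices which project beyond that middle edge. Again all labels become $1$.

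(c) *All its labels are among the known constants $1,\beta,\beta^{-1}$.*

The uniform distribution on the sphere $G$ has computable rational moments. This proves the claim.

Let $V_k=(V_k^0,\ldots,V_k^d)$ consist of $V_k^0=1$ and the real coordinates of the edges in the discs of time $k$ and in the petals of times $k$ and $k+1$. The constraints take the form
$$\sum_{i,j}Q_{ij}V_k^iV_k^j=0\quad(Q\in\mathcal Q),\qquad V_k^i=V_{k+1}^j\quad((i,j)\in\mathcal E),\tag{A.4}$$
with finite, computable sets $\mathcal Q$ and $\mathcal E$. Taking the random solution of Step 2, independently of the $h_v$, gives (Y).

By the claim, the moments of $V$ up to order four are computable rational numbers, and they equal the conditional moments given that solution. Given the solution, $(V_k)_{k\le0}$ and $(V_k)_{k\ge2}$ are independent. Hence these moments factorize across any gap of at least two in the index $k$. This gap does not depend on the running time of $\mathsf M$.

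*Step 4: a scalar process.* Suppose that $\mathsf M$ accepts. Choose distinct powers of two $p_{i,r}$, for $0\le i\le d$ and $r=1,2,3$, and one further power $p_*$. We call them *slots*. Let $P$ be the largest, and put $D=2P$.

Take an independent $D$-net with points $\cdots<T_0\le0<T_1<\cdots$, and independent random signs $\epsilon_k,\epsilon_k'$. Set
$$X_{T_k+p_{i,r}}=\epsilon_kV_k^i,\qquad X_{T_k+p_*}=\epsilon_k',$$
and $X_t=0$ at all other sites. This is a bounded stationary process with mean zero. The signs $\epsilon'_k$ contribute a white noise which is uncorrelated with the rest, so $f>0$.

The process is finitely dependent. Indeed, sufficiently distant half-lines involve independent parts of the net. Given the net, they also involve independent parts of $(V_k,\epsilon_k,\epsilon_k')$, and by stationarity the laws of these parts do not depend on the net.

Each moment of $X$ of order at most four is a finite sum of cylinder probabilities of the net multiplied by moments of $V$ and of the signs. It is therefore rational and computable. Let $r_0$ be the computable range of dependence of the net. If the time points split into two groups more than $r_0+6D$ apart, the moment factorizes by Step 3. Thus $\gamma$ and $\kappa$ vanish beyond a computable lag.

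Nonzero sites belonging to different points of the net are more than $P$ apart. Also, a nonzero difference of two powers of two determines both powers. Hence, for distinct slots $p,p'$, the product $X_{t+p}X_{t+p'}$ vanishes unless $t$ belongs to the net. Put
$$W_t^{ij}=X_{t+p_{i,1}}X_{t+p_{j,2}},\qquad Z_t=W_t^{00}.$$
Then $W_t^{ij}=V_k^iV_k^j$ if $t=T_k$, and $W_t^{ij}=0$ if $t$ is not in the net. The following finitely many conditions on fourth moments follow:
$$E\big((X_p-X_{p'})^2X_{p''}^2\big)=0\tag{A.5}$$
whenever $p,p'$ are two slots of the same coordinate $i$ and $p''$ is any third slot;
$$E\Big(\sum_{i,j}Q_{ij}W_0^{ij}\Big)^2=0\qquad(Q\in\mathcal Q);\tag{A.6}$$
$$E\big(W_0^{ii}Z_s-2W_0^{i0}W_s^{j0}+Z_0W_s^{jj}\big)=0\qquad((i,j)\in\mathcal E,\ D\le s<2D);\tag{A.7}$$
$$E(Z_0Z_s)=0\quad(0<s<D),\qquad\sum_{s=D}^{2D-1}E(Z_0Z_s)=EZ_0^2>0.\tag{A.8}$$

*Step 5: the moments force a solution.* Now let $\mathsf M$ be arbitrary, and let $X$ be any process satisfying (A.5)–(A.8). We show that (A.4) has an infinite solution. All statements below hold almost surely for all $t$.

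Suppose two of the three values $X_{t+p_{i,r}}$ differ. By (A.5), the values at all other slots vanish. One of the two values is nonzero and so differs from the third, which is zero. A second use of (A.5) shows that it is the only nonzero value.

Thus either the three values agree for every $i$, or all $W_t^{ij}$ vanish. In both cases $W_t^{ij}=w_t^iw_t^j$ for some real vector $w_t$. In particular $Z_t\ge0$. Call $t$ *active* if $Z_t>0$.

By (A.6), the vector $w_t/w_t^0$ satisfies the quadratic equations in (A.4) at every active $t$. The variable in (A.7) equals $(w_0^iw_s^0-w_0^0w_s^j)^2$. Hence the linking equations in (A.4) hold between any two active times whose distance lies in $[D,2D-1]$.

By (A.8), distinct active times are at least $D$ apart. Let $A$ be the event that $[D,2D-1]$ contains an active time. This interval and its reflection each contain at most one active time. By stationarity,
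$$EZ_0^2=\sum_{s=D}^{2D-1}E(Z_0Z_s)\le\frac12\sum_{s=D}^{2D-1}E\big((Z_0^2+Z_s^2)\mathbb 1\{Z_0Z_s>0\}\big)\le\frac12E(Z_0^2\mathbb 1_A)+\frac12EZ_0^2 .$$
So every active time is followed by another at a distance in $[D,2D-1]$. Since $0$ is active with positive probability, (A.4) has an infinite solution with $V_k^0=1$. By (N), $\mathsf M$ does not reject.

*Step 6: the reduction.* For arbitrary $\mathsf M$, evaluate the formulas of Steps 3 and 4 for $\gamma$ and $\kappa$ up to the computed lag, and set all other values to zero. This calculation does not require a solution of any of the systems. Check that the result is a finite specification and that its formal fourth moments satisfy (A.5)–(A.8). These checks are decidable; positivity of $f$ is checked by Sturm's theorem.

If all checks succeed, output $(\gamma,\kappa)$. Otherwise output $\gamma=\delta_0$ and $\kappa=-\frac18[(0,0,0,0)]$. This pair lies in $\mathcal N$, since it prescribes $EX_0^2=1$ and $EX_0^4=0$.

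If $\mathsf M$ accepts, the checks succeed and the output lies in $\mathcal Y$ by Step 4. If $\mathsf M$ rejects, either output lies in $\mathcal N$ by Step 5. $\square$

**Proof of Corollary 5.1.** Let $u_j$ be the sequence of Fourier coefficients of $2\pi f\varphi_j$. These sequences are even and linearly independent. Let $\mathcal V$ be the set of matrices $(\langle u_i,(2I+c)u_j\rangle)_{i,j}$, where $c$ runs over the finitely supported kernels with $2I+c$ positive definite. This set is convex.

Given a positive definite $V$, take the positive operator with these inner products on the span of the $u_j$, and extend it by $2I$ on the orthogonal complement. Its difference from $2I$ has finite rank, so it is a norm limit of finitely supported kernels. Hence $V$ lies in the closure of $\mathcal V$. A convex set in finite dimensions contains the interior of its closure, so $\mathcal V$ contains every positive definite matrix.

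Theorem 4.3(iii) with $\nu=1$ now gives a bounded process whose cumulants of all orders have finite norm $\|\cdot\|_1$. It therefore satisfies Assumption 1 of Meyer et al. (2018). Under these cumulant conditions, integrated periodograms with weights of bounded variation are jointly asymptotically normal with the covariance form (2.1); see Brillinger (1981, Theorems 5.10.1 and 5.10.2).

For the autocorrelations, apply this result to $\varphi_j(\lambda)=\cos(j\lambda)-\gamma(j)/\gamma(0)$ and the matrix $\gamma(0)^2V$, and use Slutsky's lemma. $\square$
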